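\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Capa}{\mathrm{Cap}_\epsilon}
\newcommand{\Ball}{\mathcal{B}_\epsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\dm}{d_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Stability--Capacity Law of\\ Edge Varying Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability bounds for graph neural networks grow with the freedom in their parameters, and this has been read as a trade-off between stability and representational capacity. A comparison of upper bounds cannot show that such a trade-off exists. We prove that it does, and we determine its rate. Capacity is the number of examples that an edge varying network (EdgeNet) can label arbitrarily when the labels must survive every relative graph perturbation of size $\epsilon$. The filter order and the weights are unrestricted. On every graph, a filter has capacity $O(dN(\epsilon\sqrt d))$ at a node with $d$ free weights per tap, where $N(\eta)$ counts the bands of relative width $\eta$ that meet the spectrum. A ReLU network with $L$ layers, $F$ features and $p$ free weights per tap has capacity $O(L^2F^2pN(\epsilon))$ up to a logarithm. We also give lower bounds on every graph. On near-Ramanujan graphs of large girth they match the upper bounds for convolutional, node varying and edge varying architectures, up to absolute constants for filters and up to the logarithm for networks. At bounded degree they match for every linear weight sharing scheme that contains the convolutions. Thus, for small $\epsilon$, the capacity of a filter grows only as the square root of the number of weights per node, while logarithmic depth restores linear growth.
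\end{abstract}

\begin{IEEEkeywords}
Graph neural networks, edge varying filters, stability, VC dimension, converse bounds
\end{IEEEkeywords}

\section{Introduction}

A graph neural network (GNN) is often run on a graph that differs slightly from the one it was trained on, and stability theory bounds the resulting change of its output. The works in \cite{levie,gama,kenlay} obtained such bounds for graph convolutions, and \cite{gamaNV} did so for the node varying filters of \cite{segarra}. Gao, Prorok and Isufi \cite{gao} treated edge varying GNNs (EdgeNets) \cite{coutino,isufi}, which include both. For three nested classes of filters on $n$ nodes they obtained the stability constants $2\sqrt nC_L$, $2\sqrt n(1+n\varepsilon)C_L$ and $2\sqrt n(1+2n\varepsilon)C_L$. Here $C_L$ is an integral Lipschitz constant and $\varepsilon$ measures the misalignment between the eigenvectors of the weights and those of the graph. They concluded that capacity is paid for with stability, and that misalignment sets the price.

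These bounds are sufficient conditions, and less is known in the other direction. The work in \cite{gama} used edge dilations to show that sharp high-frequency convolutions are unstable, and \cite{pfrommer} described the signals that integral Lipschitz architectures fail to distinguish. The work in \cite{zhang} gave certificates under which a GNN keeps its separating power under noise, while \cite{morris} studied the VC dimension of GNNs without perturbations. For perturbations of the input of a general model, \cite{bubeck} proved that smooth interpolation requires many parameters. To our knowledge, two questions raised by \cite{gao} have remained open:

\smallskip
(i) \emph{How much can an EdgeNet represent at a given level of stability, whatever its weights and filter order?}

\smallskip
(ii) \emph{Which properties of the architecture determine this limit?}

\smallskip
\noindent We count the examples that can be labeled arbitrarily, with labels that survive all relative perturbations of size $\epsilon$. Let $N(\eta)$ be the number of bands of relative width $\eta$ that meet the graph spectrum. Our contributions are the following.
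\begin{enumerate}
\item \emph{A square-root law for filters.} If node $i$ has $d_i$ free weights per tap, the capacity is $O\big(\sum_i d_iN(\epsilon\sqrt{d_i})\big)$ on every graph (Theorem~\ref{thm:upper}). A construction at the same resolution $\epsilon\sqrt{d_i}$ gives a lower bound (Theorem~\ref{thm:lower}).
\item \emph{A linear law for networks.} With $p$ free weights per tap, a ReLU EdgeNet has capacity $O(L^2F^2pN(\epsilon)\log(2nLF))$ on every graph (Theorem~\ref{thm:deepupper}). Networks of logarithmic depth avoid the square-root loss by calibrating themselves to the perturbed graph (Theorem~\ref{thm:deeplower}).
\item \emph{Sharpness.} The bounds match on near-Ramanujan graphs of large girth, up to the logarithm in the case of networks (Theorem~\ref{thm:regular}). At bounded degree, the order of the capacity on these graphs depends on the class of weights only through $p$. Misalignment has no further effect.
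\end{enumerate}

Section~\ref{sec:model} defines the architectures and their capacity. Sections~\ref{sec:filters} and~\ref{sec:nets} treat filters and networks, Section~\ref{sec:regular} evaluates the bounds, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, $a\asymp b$ means $cb\le a\le Cb$, and $\|\cdot\|$ is the Euclidean or spectral norm.

\section{EdgeNets and Their Robust Capacity}\label{sec:model}

\subsection{Classes of EdgeNets}

Let $S\in\R^{n\times n}$ be a symmetric graph shift operator, scaled so that $\|S\|\le1$. A \emph{class} is a linear space $\Omega$ of $n\times n$ matrices. An edge varying graph filter (EdgeGF) of this class is
\begin{equation}\label{eq:filter}
H(S)=\sum_{k=0}^K\Phi^{(k)}S^k,\qquad \Phi^{(k)}\in\Omega ,
\end{equation}
where the order $K$ is finite but arbitrary. An EdgeNet with $L$ layers and $F$ features maps an input $X=(x_0^1,\dots,x_0^F)$ through
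\begin{equation}
x_\ell^f=\sigma\Big(\sum_{g=1}^FH_\ell^{fg}(S)\,x_{\ell-1}^g\Big),\qquad \sigma(v)=\max\{v,0\}.
\end{equation}
Its last layer has one output feature and no nonlinearity.

The degrees of freedom per tap are $p=\dim\Omega$. The weights available to node $i$ form the space
\[
\cV_i=\{\Phi^\top e_i:\Phi\in\Omega\},\qquad d_i=\dim\cV_i,\qquad \dm=\max_id_i .
\]
Convolutions are the class of multiples of the identity $\Id$. The shift-invariant filters of \cite{gao} form a class, and so do its eigenvector-sharing filters for each choice of eigenbasis. A \emph{mask class} consists of all matrices that vanish outside a given set of positions, and has $p=\sum_id_i$. We call it \emph{symmetric} if this set is symmetric and contains the diagonal. Node varying filters (the diagonal) and general EdgeGFs (the diagonal and the edges) are symmetric mask classes.

\subsection{Robust Capacity}

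We use the relative perturbation model of \cite{gama,gao}. For $0<\epsilon\le1$, let
\begin{equation}
\Ball=\{S+ES+SE:\ E=E^\top,\ \|E\|\le\epsilon\}.
\end{equation}
As in \cite{gao}, a perturbation replaces $S$ by $\tS\in\Ball$ and leaves the weights unchanged.

\begin{definition}[Robust capacity]
An example is a pair $(X,i)$ of an input and a node. A family of models $\epsilon$-shatters the examples $(X_m,i_m)_{m=1}^M$ if, for every $s\in\{\pm1\}^M$, it contains a model $\Psi$ with
\[
s_m\,[\Psi(X_m,\tS)]_{i_m}>0\qquad\text{for all $m$ and all }\tS\in\Ball .
\]
The largest such $M$ is denoted by $\Capa(\Omega)$ for the filters \eqref{eq:filter}, and by $\Capa(\Omega;L,F)$ for EdgeNets.
\end{definition}

\noindent For $\epsilon=0$ this would be the VC dimension. It is the analogue, for perturbations of the graph, of the robust shattering notions of adversarial learning \cite{montasser}. It imposes no smoothness on the frequency responses and no bound on the weights. An upper bound on it therefore applies to every way of making a model stable.

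\section{Robust Capacity of EdgeGFs}\label{sec:filters}

\subsection{Converse for EdgeGFs}

The graph enters the upper bounds through one counting function.

\begin{definition}[Band count]
The bands of width $\eta\in(0,1]$ are $\{0\}$ and the sets $\pm[e^{k\eta},e^{(k+1)\eta})$, $k\in\mathbb Z$. The number of them that contain an eigenvalue of $S$ is $N(\eta)$. For $\eta>1$ we put $N(\eta)=N(1)$.
\end{definition}

\noindent Thus $N(1)$ counts the orders of magnitude in the spectrum, and $N(\eta)\le3N(1)/\eta$ for $\eta\le1$.

\begin{theorem}[Square-root law]\label{thm:upper}
For every graph, every class $\Omega$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:upper}
\Capa(\Omega)\le C\min\Big\{p\,N(\epsilon),\ \sum_{i:\,d_i>0}d_i\,N\big(\epsilon\sqrt{d_i}\big)\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The first bound holds because a perturbation can merge all eigenvalues within a band of width about $\epsilon$. The second bound is the main point. Some perturbations rotate the eigenvectors of $S$ while fixing every vector of $\cV_i$. At node $i$ they act exactly as a rotation of the input, whatever the weights are. Such rotations exist at every spectral scale, and they limit what can be stored at all scales finer than $\epsilon\sqrt{d_i}$.

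\begin{remark}[Lower bound on stability constants]
Suppose that every labeling of $M$ examples with unit-norm inputs is realized on $S$, with outputs of modulus at least $\gamma$, by a filter satisfying $\|H(\tS)-H(S)\|\le\Gamma\epsilon$ on $\Ball$ for all $\epsilon\le1$. The examples are then $\epsilon$-shattered for $\epsilon=\min\{1,\gamma/(2\Gamma)\}$, and Theorem~\ref{thm:upper} gives
\[
M\le C\,N(1)\Big(p+\frac{\Gamma}{\gamma}\sum_i\sqrt{d_i}\Big).
\]
Beyond $O(pN(1))$ examples, the stability constant must grow linearly in $M$.
\end{remark}

\subsection{Achievability for EdgeGFs}

A node can use a frequency only if its weights carry enough spectral energy near it. For $\eta>0$ and a grid point $\mu\in10\eta\mathbb Z\cap[-1,1]$, let $P_\mu$ be the spectral projector of $S$ onto $[\mu-\eta,\mu+\eta]$. Let $R_\mu=\eta(S-\mu-\mathrm i\eta)^{-1}$, where $\mathrm i$ is the imaginary unit.

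\begin{definition}[Resolved dimension]
A subspace of $\R^n$ resolves $\mu$ if all its vectors satisfy
\begin{equation}\label{eq:resolve}
\|R_\mu u\|\le2\|P_\mu u\| .
\end{equation}
For a subspace $\cU$, let $r(\cU,\eta)$ be the sum, over the grid points $\mu$, of the largest dimension of a subspace of $\cU$ that resolves $\mu$.
\end{definition}

\noindent If $u$ has a nearly constant positive spectral density around $\mu$, the ratio $\|R_\mu u\|/\|P_\mu u\|$ is close to $\sqrt{\pi/2}$, so \eqref{eq:resolve} holds.

Weights may be shared between nodes, so we assign each degree of freedom to one node. Let $\Omega_i$ consist of the matrices in $\Omega$ whose first $i-1$ rows vanish, and put
\[
\cU_i=\{\Phi^\top e_i:\Phi\in\Omega_i\},\qquad q_i=\dim\cU_i=\dim\Omega_i-\dim\Omega_{i+1}.
\]
Then $q_i\le d_i$ and $\sum_iq_i=p$. For a mask class, $\cU_i=\cV_i$.

\begin{theorem}[Achievability for EdgeGFs]\label{thm:lower}
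For every graph, every class $\Omega$ and every $\epsilon\in(0,1]$,
\begin{equation}
\Capa(\Omega)\ge\sum_{i:\,q_i>0}\max\big\{q_i,\ r\big(\cU_i,100\,\epsilon\sqrt{q_i}\big)\big\}.
\end{equation}
For each $\delta>0$, filters of order $K=O_\delta(\epsilon^{-1-\delta})$ attain this bound.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For a mask class, Theorems~\ref{thm:upper} and~\ref{thm:lower} both count up to $d_i$ labels per band at resolution $\epsilon\sqrt{d_i}$. The first counts the bands that the spectrum occupies, and the second counts those that the node resolves.

\section{Robust Capacity of EdgeNets}\label{sec:nets}

A network may be stable even though its individual filters are not. The next bound requires only that its final decisions be stable.

\begin{theorem}[Converse for EdgeNets]\label{thm:deepupper}
For every graph, every class $\Omega$, all $L,F\ge1$ and every $\epsilon\in(0,1]$,
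\begin{equation}
\Capa(\Omega;L,F)\le C\,L^2F^2\,p\,N(\epsilon)\log(2nLF).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deepupper}.
\end{proof}

This extends the first bound in \eqref{eq:upper}. The square-root bound has no such extension, as the following construction shows.

\begin{theorem}[Achievability for EdgeNets]\label{thm:deeplower}
Let $\Id\in\Omega$, $\epsilon\in(0,1]$, $L\ge C\log(2\dm)$ and $F\ge C(\dm+1/\epsilon)$. The following hold on every graph.
\begin{enumerate}
\item[(a)] If $\Omega$ is a symmetric mask class, then $\Capa(\Omega;L,F)\ge c\,L^2F^2\sum_ir(\cV_i,100\epsilon)$.
\item[(b)] In general, $\Capa(\Omega;L,F)\ge c\,L^2F^2\sum_{i:\,q_i>0}r(\cU_i,100\epsilon)/q_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deeplower}.
\end{proof}

The resolution in Theorem~\ref{thm:deeplower} is of order $\epsilon$ at all degrees. A single filter loses $\sqrt{d_i}$ because the perturbation mixes the $d_i$ numbers stored in a band, and the input cannot adapt to the mixing. The network measures the mixing on the perturbed graph and builds an internal signal that cancels it. The factor $L^2F^2$ is the number of filters times the usual extra factor $L$ in the VC dimension of ReLU networks \cite{bhlm}.

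\section{Matching Bounds}\label{sec:regular}

We now evaluate the bounds on a family in which the degree can be varied freely. Call a $d$-regular graph with adjacency matrix $A$ \emph{near-Ramanujan} if every eigenvalue of $A$ other than $\pm d$ has modulus at most $2\sqrt{d-1}+1/10$. For each $d\ge3$ such graphs exist with arbitrarily large girth. Indeed, a large random $d$-regular graph is near-Ramanujan with probability tending to one \cite{friedman}, and its girth exceeds any fixed number with probability bounded away from zero \cite{bollobas}.

\begin{theorem}[Stability--capacity law]\label{thm:regular}
Let $d\ge3$, $0<\epsilon\le c/\sqrt d$ and $\kappa=1/(\epsilon\sqrt d)$. There is a number $g_0(d,\epsilon)$ with the following property. Let $S=(d\,\Id-A)/(2d)$ be the scaled Laplacian of a near-Ramanujan $d$-regular graph of girth at least $g_0$, and let $\Omega$ be any class supported on its diagonal and edges.
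\begin{enumerate}
\item[(a)] If $\Omega$ is a mask class, then
\begin{equation}
\Capa(\Omega)\asymp\sum_i\big(d_i+\kappa\sqrt{d_i}\big).
\end{equation}
For every class, $c\,p\kappa/\sqrt{\dm}\le\Capa(\Omega)\le C\,p\kappa$.
\item[(b)] Let $L$ and $F$ be as in Theorem~\ref{thm:deeplower}. If $\Omega$ is a symmetric mask class, then
\begin{equation}
c\,L^2F^2p\,\kappa\le\Capa(\Omega;L,F)\le C\,L^2F^2p\,\kappa\log(2nLF).
\end{equation}
For every class containing $\Id$, the same holds with the left side divided by $\dm$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

The bulk of this spectrum has relative width of order $1/\sqrt d$, so $\kappa$ is the bandwidth in units of $\epsilon$. Table~\ref{tab:law} lists the main cases.

\begin{table}[h]
\centering
\caption{Order of the robust capacity in Theorem~\ref{thm:regular}. The last column is sharp up to the factor $\log(2nLF)$.}
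\label{tab:law}
\begin{tabular}{lccc}
\toprule
Class & Weights per tap & Filter & Network\\
\midrule
Convolutional & $1$ & $\kappa$ & $L^2F^2\kappa$\\
Node varying & $n$ & $n\kappa$ & $L^2F^2n\kappa$\\
Edge varying & $n(d+1)$ & $nd+n\sqrt d\,\kappa$ & $L^2F^2nd\,\kappa$\\
Any class containing $\Id$, with $\dm=O(1)$ & $p$ & $p\kappa$ & $L^2F^2p\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Other graphs]
The rate $1/\epsilon$ does not require large girth. Suppose that, along a sequence of graphs, the spectral measures of vectors $u\in\cU_i$ converge weakly to a measure with a nonzero absolutely continuous part. This holds for $u=e_i$ on cycles and tori. For the limit measure, consider a point of positive density and the grid point $\mu$ nearest to it. At almost every such point, Lebesgue's differentiation theorem and Fatou's nontangential limit theorem give $\|R_\mu u\|^2/\|P_\mu u\|^2\to\pi/2$ as $\eta\to0$, whether the interval defining $P_\mu$ is taken open or closed. Hence there is $c'>0$, depending on the limit, such that for each small $\eta$ we have $r(\cU_i,\eta)\ge c'/\eta$ far enough along the sequence.
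\end{remark}

\noindent\textbf{Discussion.} Theorem~\ref{thm:regular} confirms that a trade-off exists, as proposed in \cite{gao}, and locates it inside each class: for small $\epsilon$, the product of capacity and tolerated perturbation has a fixed order. Between classes, the comparison at equal capacity favors the larger one. For the same number $M\gg nd$ of shattered examples, edge varying filters tolerate perturbations about $\sqrt d$ times larger than node varying filters do, and about $n\sqrt d$ times larger than convolutions do. Misalignment is even necessary for a filter capacity above $n$, because shift-invariant filters on $S$ are diagonal in one basis and so span at most $n$ dimensions. These conclusions are compatible with the bounds of \cite{gao}, which cover the least stable integral Lipschitz member of a class. Ours concern the most stable member that performs the task.

\section{Discussion}\label{sec:discussion}

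We have shown that stability limits the capacity of every linear class of EdgeNets, independently of the filter order. The limit is the number of free weights per tap times a number of spectral bands. For a filter these bands have width $\epsilon\sqrt{d_i}$, and for a deep network they have width $\epsilon$.

The results have limitations. The upper and lower bounds hold on every graph, but they need not match when eigenvectors are localized or the spectrum spans many orders of magnitude. For networks a logarithmic gap remains. The upper bounds use the whole set $\Ball$, which contains perturbations that change the support of $S$, so they do not cover models restricted to existing edges. The lower bounds show that stable weights exist, and do not show that training finds them. Weights that depend on the input, as in attention, are outside the model.

Two questions are left for future work. One is a single formula for the capacity on every graph. The other is how fast the exponent of the degree rises from $1/2$ to $1$ as layers are added.

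\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $\eta_j=2^{j-1}\epsilon$, and let $\cI_j$ be the set of bands of width $\eta_j$ that meet the spectrum. Each band in $\cI_j$ contains one or two bands of $\cI_{j-1}$. For a band $I$, let $P_I$ be the spectral projector of $S$ and let $\mu_I$ be the point of $I$ nearest to zero. Define the rounded shift
\[
\bar S=\sum_{I\in\cI_0}\mu_IP_I .
\]

\begin{lemma}\label{lem:ball}
Let $1\le2^j\le1/\epsilon$. If $O$ is orthogonal, commutes with $P_I$ for all $I\in\cI_j$, and satisfies $\|O-\Id\|\le2^{-j-1}$, then $O\bar SO^\top\in\Ball$.
\end{lemma}
\begin{proof}
The matrix $\Delta=O\bar SO^\top-S$ is block diagonal with respect to these projectors, and it vanishes on the block of $\{0\}$. On any other block, $\eta_j\le1/2$ gives
\[
\|(\bar S-S)P_I\|\le\eta_0e^{1/2}|\mu_I|\le\epsilon|\mu_I|,\qquad
\|(\bar S-\mu_I)P_I\|\le(e^{\eta_j}-1)|\mu_I|\le2^j\epsilon|\mu_I| .
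\]
Hence $\|\Delta P_I\|\le\epsilon|\mu_I|+2\|O-\Id\|\,2^j\epsilon|\mu_I|\le2\epsilon|\mu_I|$. On this block put
\[
E=\operatorname{sign}(\mu_I)\int_0^\infty e^{-v|S|}\Delta\,e^{-v|S|}\,dv .
\]
Then $E$ is symmetric, $ES+SE=\Delta$, and $\|E\|\le\|\Delta P_I\|/(2|\mu_I|)\le\epsilon$. Take the direct sum over the blocks.
\end{proof}

\textbf{First bound.} Lemma~\ref{lem:ball} gives $\bar S\in\Ball$, and every filter satisfies
\begin{equation}\label{eq:rounded}
H(\bar S)=\sum_{I\in\cI_0}\Phi_IP_I,\qquad\Phi_I=\sum_k\mu_I^k\Phi^{(k)}\in\Omega .
\end{equation}
These matrices lie in a linear space of dimension at most $p|\cI_0|\le2pN(\epsilon)$. Shattered examples define linearly independent functionals on this space, which proves the first bound.

For the second bound, fix a node $i$ and write $\cV=\cV_i$ and $d=d_i$. If $d=0$, the output at $i$ vanishes and no shattered example uses this node. Otherwise it suffices to show that any $M$ examples at $i$ that are $\epsilon$-shattered satisfy $M\le CdN(\epsilon\sqrt d)$. Let $J\ge0$ be the largest integer with $2^J\le\min\{\sqrt d,1/\epsilon\}$. Since $\eta_J>\frac14\min\{\epsilon\sqrt d,1\}$, we have $|\cI_J|\le5N(\epsilon\sqrt d)$.

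\textbf{Decomposition by scale.} The spaces $\cK_j=\bigoplus_{I\in\cI_j}P_I\cV$ decrease with $j$. For $1\le j\le J$ and $I\in\cI_j$, let $\cZ_{j,I}$ be the orthogonal complement of $P_I\cV$ in $P_I\cK_{j-1}$. Then
\begin{equation}\label{eq:decomp}
\cK_0=\cK_J\oplus\bigoplus_{j=1}^J\bigoplus_{I\in\cI_j}\cZ_{j,I}
\end{equation}
is an orthogonal sum. Each $\cZ_{j,I}$ is orthogonal to $\cV$, because $\ip zw=\ip z{P_Iw}=0$ for $z\in\cZ_{j,I}$ and $w\in\cV$.

For a filter $H$, let $w_k=(\Phi^{(k)})^\top e_i\in\cV$ and $t=\sum_k\bar S^kw_k\in\cK_0$. If an orthogonal matrix $O$ fixes $\cV$ pointwise, then
\begin{equation}\label{eq:gauge}
[H(O\bar SO^\top)x]_i=\sum_k\ip{O\bar S^kO^\top w_k}{x}=\ip{Ot}{x}.
\end{equation}
Write $t_*,t_{j,I}$ and $x_*,x_{j,I}$ for the projections of $t$ and $x$ onto the summands of \eqref{eq:decomp}. Let $\phi_{j,I}\in[0,\pi]$ be the angle between $t_{j,I}$ and $x_{j,I}$, taken as zero if one of them vanishes.

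\textbf{Consequence of robustness.} Suppose that $[H(\tS)x]_i$ has the same strict sign for all $\tS\in\Ball$. We claim that, for $1\le j\le J$,
\begin{equation}\label{eq:angles}
\sum_{I\in\cI_j}\|t_{j,I}\|\,\|x_{j,I}\|\sin^2\phi_{j,I}\le2^{j+2}|\ip tx| .
\end{equation}
Replacing $H$ by $-H$, we may assume that the sign is positive. For each $I$ with $\sin\phi_{j,I}>0$, rotate the plane spanned by $t_{j,I}$ and $x_{j,I}$ through the angle $\alpha_I=2^{-j-1}\sin\phi_{j,I}$, moving $t_{j,I}$ away from $x_{j,I}$. These planes are mutually orthogonal. Let $O$ perform all the rotations and fix the orthogonal complement of the planes. Then $O$ fixes $\cV$ and satisfies the hypotheses of Lemma~\ref{lem:ball}. By \eqref{eq:gauge},
\[
0<\ip{Ot}x=\ip tx-\sum_{I\in\cI_j}\|t_{j,I}\|\,\|x_{j,I}\|\big(\cos\phi_{j,I}-\cos(\phi_{j,I}+\alpha_I)\big).
\]
On $[\phi_{j,I},\phi_{j,I}+\alpha_I]$ the sine is at least $\sin\phi_{j,I}-\alpha_I\ge\frac12\sin\phi_{j,I}$. Each difference of cosines is therefore at least $2^{-j-2}\sin^2\phi_{j,I}$, which proves \eqref{eq:angles}.

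\textbf{Dimension reduction.} Random projections are a standard way to reduce the dimension of classifiers with a margin \cite{arriaga,kamath}. Inequality \eqref{eq:angles} says nothing about parallel components, so we need a version that is exact on them.

\begin{lemma}\label{lem:angle}
Let $a,b$ be unit vectors at angle $\phi$. Let $G$ have $k\ge10$ rows and independent standard Gaussian entries, and let $\phi'$ be the angle between $Ga$ and $Gb$. Then $\E|\cos\phi'-\cos\phi|\le Ck^{-1/2}\sin^2\phi$.
\end{lemma}
\begin{proof}
If $\sin\phi=0$ then $\phi'=\phi$. Otherwise, replacing $b$ by $-b$ if needed, assume $0<\phi\le\pi/2$. Let $\Sigma$ be the compression of $G^\top G/k$ to the plane of $a$ and $b$, and let $\xi=\|\Sigma-\Id\|$. Summing the variances of the four entries gives $\E\xi^2\le6/k$. If $\xi\le1/4$, then
\[
\cos\phi'=\frac{a^\top\Sigma b}{\sqrt{(a^\top\Sigma a)(b^\top\Sigma b)}}=\cos\phi+O(\xi),\qquad
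\sin^2\phi'=\frac{\sin^2\phi\,\det\Sigma}{(a^\top\Sigma a)(b^\top\Sigma b)}=(1+O(\xi))\sin^2\phi .
\]
It follows that $|\cos\phi'-\cos\phi|\le C\xi\sin^2\phi$. For $\phi\ge\pi/4$ this is the first identity. For $\phi<\pi/4$ we have $\cos\phi'>0$, and we divide $|\sin^2\phi'-\sin^2\phi|$ by $\cos\phi+\cos\phi'\ge1/\sqrt2$.

The event $\xi>1/4$ has probability at most $96/k$. In all cases $1-\cos\phi=\frac12\|a-b\|^2\le\sin^2\phi$ and $1-\cos\phi'\le2\|G(a-b)\|^2/\|Ga\|^2$. Since $\E(\chi_k^2)^4\le Ck^4$ and $\E(\chi_k^2)^{-4}\le Ck^{-4}$ for $k\ge10$, the Cauchy--Schwarz inequality gives $\E(1-\cos\phi')^2\le C\sin^4\phi$. A second application bounds the contribution of this event by $Ck^{-1/2}\sin^2\phi$.
\end{proof}

Let $k_j=\lceil C_04^j2^{(J-j)/2}\rceil$ with $C_0\ge10$, and take independent Gaussian matrices $G_{j,I}$ with $k_j$ rows. Define the nonlinear map
\[
\Theta(x)=\Big(x_*,\ \Big(\|x_{j,I}\|\,\frac{G_{j,I}x_{j,I}}{\|G_{j,I}x_{j,I}\|}\Big)_{j,I}\Big),
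\]
where a zero component is mapped to zero. Since $|\cI_j|\le2^{J-j}|\cI_J|$ and $4^J\le d$, it takes values in a space of dimension
\begin{equation}\label{eq:D}
D\le d|\cI_J|+\sum_{j=1}^Jk_j|\cI_j|\le\Big(d+2C_04^J\sum_{j=1}^J2^{-(J-j)/2}\Big)|\cI_J|\le C\,C_0\,d\,N(\epsilon\sqrt d).
\end{equation}
Whenever \eqref{eq:angles} holds, Lemma~\ref{lem:angle} gives
\[
\E\big|\ip{\Theta(t)}{\Theta(x)}-\ip tx\big|\le C\sum_{j=1}^J\frac{2^j}{\sqrt{k_j}}\,|\ip tx|\le\frac C{\sqrt{C_0}}\,|\ip tx| .
\]
Fix the absolute constant $C_0$ so that the last factor is at most $1/10$. By Markov's inequality, $\ip{\Theta(t)}{\Theta(x)}$ then has the sign of $\ip tx$ with probability at least $9/10$.

\textbf{Counting.} Let $x_1,\dots,x_M$ be $\epsilon$-shattered at node $i$, with $M\ge D$. For each labeling $s$, let $t_s$ be the vector $t$ of a filter that realizes it. For some realization of $\Theta$, at most a tenth of all pairs $(s,m)$ have $s_m\ip{\Theta(t_s)}{\Theta(x_m)}\le0$. At least half of the labelings are therefore within Hamming distance $M/5$ of a labeling of the points $\Theta(x_m)$ by a homogeneous halfspace. There are at most $(eM/D)^D$ halfspace labelings \cite{sauer}, and a Hamming ball of radius $M/5$ has at most $2^{0.73M}$ points. Thus
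\[
2^{M-1}\le(eM/D)^D\,2^{0.73M},
\]
which forces $M\le CD$. Together with \eqref{eq:D}, this completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Every $\tS\in\Ball$ satisfies $\|\tS-S\|\le2\epsilon$ and $\|\tS\|\le3$.

\textbf{Continuous responses.} Let $B_1,\dots,B_p$ be a basis of $\Omega$. A continuous response $\Phi(\lambda)=\sum_mh_m(\lambda)B_m$ defines the operator $\sum_mB_mh_m(\tS)$. By the Weierstrass theorem, it is a limit of filters \eqref{eq:filter}, uniformly on the compact set $\Ball$. Shattering asks for finitely many strict inequalities on $\Ball$, so we may use continuous responses, both for filters and for networks. If the row response $\Phi(\lambda)^\top e_i$ equals $\sum_\nu h_\nu(\lambda)w_\nu$, the output at node $i$ is $\sum_\nu\ip{h_\nu(\tS)w_\nu}x$.

\textbf{Prescribing the rows.} Suppose that continuous row responses $w_i(\lambda)\in\cU_i$ are given. In a mask class they can be realized exactly. In general, choose linear maps $\Lambda_i:\cU_i\to\Omega_i$ with $\Lambda_i(u)^\top e_i=u$, and put $\Phi(\lambda)=\sum_jT^j\Lambda_j(w_j(\lambda))$ for a large number $T$. The terms with $j>i$ vanish in row $i$. Hence, uniformly on $[-3,3]$,
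\begin{equation}\label{eq:lift}
\Phi(\lambda)^\top e_i=T^i\big(w_i(\lambda)+O(1/T)\big)\qquad\text{as }T\to\infty .
\end{equation}
Strict signs are preserved for large $T$, so the nodes can be treated separately.

\textbf{Leakage between frequencies.} Fix smooth bumps $\chi_\mu,\psi_\mu:\R\to[0,1]$, each a fixed function of $(\lambda-\mu)/\eta$. The bump $\chi_\mu$ equals one for $|\lambda-\mu|\le2\eta$ and zero for $|\lambda-\mu|\ge3\eta$. The bump $\psi_\mu$ equals one for $|\lambda-\mu|\le3\eta$ and zero for $|\lambda-\mu|\ge4\eta$. Let $\tQ_\mu$ be the spectral projector of $\tS$ onto $\{|\lambda-\mu|>2\eta\}$. Below, $(\tS-\mu)^{-1}$ is taken on its range. Part (i) of the next lemma is a weighted form of the Davis--Kahan argument \cite{davis}.

\begin{lemma}\label{lem:leak}
Let $\eta\ge100\epsilon$ and $\tS\in\Ball$, and let $u$ satisfy \eqref{eq:resolve}.
\begin{enumerate}
\item[(i)] If $v=\tQ_\mu v$ and $x=P_\mu x$, then $|\ip vx|\le4\epsilon\|x\|\,\|(\tS-\mu)^{-1}v\|$.
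\item[(ii)] $\|\psi_\mu(\tS)u\|\le17\|P_\mu u\|$ and $\|(\tS-\mu)^{-1}\tQ_\mu u\|\le5\|P_\mu u\|/\eta$.
\item[(iii)] $\frac12\|P_\mu u\|^2\le\ip u{\chi_\mu(\tS)u}\le160\|P_\mu u\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta=\tS-S$ and $Y=\tQ_\mu P_\mu$. Then $(\tS-\mu)Y=\tQ_\mu\Delta P_\mu+Y(S-\mu)P_\mu$. The last term has norm at most $\eta\|Y\|\le\frac12\|(\tS-\mu)Y\|$. Hence $\|(\tS-\mu)Y\|\le4\epsilon$, and (i) follows from $\ip vx=\ip{(\tS-\mu)^{-1}v}{(\tS-\mu)Yx}$.

Let $\tR=\eta(\tS-\mu-\mathrm i\eta)^{-1}$, which has norm at most one. The resolvent identity $\tR=R_\mu-\eta^{-1}\tR\Delta R_\mu$ gives $\|\tR u\|\le2\|R_\mu u\|\le4\|P_\mu u\|$. The function $\eta^2/((\lambda-\mu)^2+\eta^2)$ dominates $\psi_\mu^2/17$ and $\chi_\mu/10$. For $|\lambda-\mu|>2\eta$ it also dominates $\frac45\eta^2/(\lambda-\mu)^2$. This proves (ii) and the upper bound in (iii).

Finally, (i) and (ii) give $|\ip{\tQ_\mu u}{P_\mu u}|\le\frac15\|P_\mu u\|^2$. Since $\ip u{P_\mu u}=\|P_\mu u\|^2$, we get $\|(\Id-\tQ_\mu)u\|\ge\frac45\|P_\mu u\|$. The lower bound in (iii) follows from $\chi_\mu(\tS)\succeq\Id-\tQ_\mu$.
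\end{proof}

\textbf{Construction at one node.} Write $\cU=\cU_i$ and $q=q_i$. An orthonormal basis $x_1,\dots,x_q$ of $\cU$ is shattered by the constant responses $\sum_as_ax_a$, which do not depend on the graph. This gives $q$ examples.

Now let $\eta=100\epsilon\sqrt q$. For each grid point $\mu$, take a largest subspace of $\cU$ that resolves $\mu$. By \eqref{eq:resolve}, $P_\mu$ is injective on it. It therefore has a basis $(u_{\mu,a})_a$ for which the vectors $x_{\mu,a}=P_\mu u_{\mu,a}$ are orthonormal. These $r(\cU,\eta)$ vectors are the inputs. Given labels $s_{\mu,a}$, use the row response
\[
\sum_\nu\psi_\nu(\lambda)w_\nu,\qquad w_\nu=\sum_as_{\nu,a}u_{\nu,a},\qquad\text{so that }\|P_\nu w_\nu\|\le\sqrt q .
\]
The output on $x_{\mu,a}$ is $\ip{w_\mu+v}{x_{\mu,a}}=s_{\mu,a}+\ip v{x_{\mu,a}}$, where
\[
v=(\psi_\mu(\tS)-\Id)w_\mu+\sum_{\nu\ne\mu}\psi_\nu(\tS)w_\nu
\]
lies in the range of $\tQ_\mu$. The terms of the last sum have disjoint spectral supports. When $|\nu-\mu|=10k\eta$, that support is at distance at least $6k\eta$ from $\mu$. By Lemma~\ref{lem:leak}(ii),
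\[
\|(\tS-\mu)^{-1}v\|\le\frac{5\sqrt q}\eta+\Big(2\sum_{k\ge1}\frac{17^2q}{36k^2\eta^2}\Big)^{1/2}\le\frac{11\sqrt q}\eta .
\]
By Lemma~\ref{lem:leak}(i), the output differs from $s_{\mu,a}$ by at most $44\epsilon\sqrt q/\eta<1/2$. This proves the capacity bound.

\textbf{Filter order.} If $\eta>1/10$, there is one grid point and the constant responses suffice. Otherwise there are at most $1/\epsilon$ grid points, and $\|R_\nu w_\nu\|\ge\eta\|w_\nu\|/3$ gives $\|w_\nu\|\le6\sqrt q/\eta\le1/\epsilon$. It is then enough to approximate each $\psi_\nu$ within $\epsilon^2/4$ on $[-3,3]$. By Jackson's theorem, degree $K$ achieves error $O_m((K\eta)^{-m})$ for every $m$, so $K=O_m(\epsilon^{-1-2/m})$ suffices. The construction in \eqref{eq:lift} does not raise the degree. \qed

\section{Proof of Theorem \ref{thm:deepupper}}\label{app:deepupper}

An $\epsilon$-shattered set is in particular shattered on $\bar S$. By \eqref{eq:rounded}, all filters of the network on $\bar S$ depend linearly on at most $W=2LF^2pN(\epsilon)$ real parameters. We count labelings as in \cite{bhlm}, using the following form of Warren's bound \cite[Lemma 17]{bhlm}. For $m\ge W$ polynomials of degree at most $L$ in $W$ variables, the set of those that are positive at a point takes at most $2(2emL/W)^W$ values.

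Consider $M\ge W$ examples. Once the activation pattern of the first $\ell-1$ layers is fixed on all of them, the at most $MnF$ pre-activations of layer $\ell$ are polynomials of degree at most $\ell$ in the parameters. If the examples are shattered, it follows that
\[
2^M\le\big(2(2eMnFL/W)^W\big)^L\le(4eMnFL/W)^{WL}.
\]
With $y=M/(WL)$ this reads $2^y\le4e\,y\,nFL^2$. Hence $y\le C\log(2nLF)$. \qed

\section{Proof of Theorem \ref{thm:deeplower}}\label{app:deeplower}

Let $\eta=100\epsilon$, $L_0=\lfloor cL\rfloor$ and $F_0=\lfloor cF\rfloor$. For each node $i$ and grid point $\mu$, choose vectors $u_{i,\mu,a}\in\cU_i$ as in Appendix~\ref{app:lower}. In case (b), keep only $a=1$. This retains at least $r(\cU_i,\eta)/q_i$ pairs $(\mu,a)$ at node $i$.

We use one example for each tuple $(i,\mu,a,\ell,f,g,b)$ with $1\le\ell,b\le L_0$ and $1\le f,g\le F_0$. Their number is of the required order. The node of the example is $i$. Its input features are the all-ones signal $\mathbf 1$, the vectors $e_i$ and $u_{i,\mu,a}$, and six constant signals holding the integers $\mu/(10\eta),a,\ell,f,g,b$. The other input features are zero. Fix a labeling of the examples.

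\textbf{Basic operations.} Since $\Id\in\Omega$, a layer can apply convolutions and form linear combinations of features at each node. A signed signal $z$ is carried as the pair $\sigma(z),\sigma(-z)$. If $k$ is a signal with nonnegative integer entries and $B$ bounds the entries of $|z|$, then
\[
\sigma(z-Bk)-\sigma(-z-Bk)
\]
equals $z$ where $k=0$ and vanishes elsewhere. We call this a gate. Taking $k=|j-j_0|\mathbf 1$ passes $z$ only when an input index $j$ equals $j_0$. Taking $k=\mathbf 1-e_i$ restricts $z$ to node $i$. A gate uses $O(1)$ layers and features. A suitable $B$ always exists, because there are finitely many examples and $\Ball$ is compact.

\textbf{Storing the labels.} For fixed $(i,\mu,a,\ell,f,g)$, let $s_1,\dots,s_{L_0}$ be the labels indexed by $b$, and put
\[
h^{\ell fg}_{i,\mu,a}=\sum_{b=1}^{L_0}(1+s_b)3^{-b}\in[0,1].
\]
Let the storage filter $H^{\ell fg}$ have the row response $\sum_{\nu,a'}h^{\ell fg}_{j,\nu,a'}\psi_\nu(\lambda)u_{j,\nu,a'}$ at each node $j$. This is exact in case (a), and is meant in the sense of \eqref{eq:lift} in case (b).

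For any signal $z$ that it has computed, the network can compute $H^{\ell fg}(\tS)z$ with the indices given by the input. It uses $L_0$ consecutive blocks of $O(1)$ layers and $O(F_0)$ features. Block $\ell'$ gates $z$ into channel $g$ if $\ell'=\ell$, applies the bank $(H^{\ell'f'g'})_{f',g'}$, gates out channel $f$, and adds the result to a running sum.

Write $h$ for the stored number of the current example. We next choose $z$ so that $y=[H^{\ell fg}(\tS)z]_i$ and a reference value $\rho>0$, available at node $i$, satisfy
\begin{equation}\label{eq:read}
|y/\rho-h|\le3^{-L_0}/10\qquad\text{for all }\tS\in\Ball .
\end{equation}
The signal $z$ will lie in the range of $\chi_\mu(\tS)$. Then $\psi_\mu(\tS)z=z$, and $\psi_\nu(\tS)z=0$ for $\nu\ne\mu$. Let $G$ be the matrix with entries $\ip{u_{i,\mu,a'}}{\chi_\mu(\tS)u_{i,\mu,a''}}$. By Lemma~\ref{lem:leak}(iii), $\frac12\Id\preceq G\preceq160\,\Id$.

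\textbf{Calibration in case (a).} Starting from $z_0=0$, run the Richardson iteration
\[
\zeta_{k,a'}=\delta_{aa'}-\ip{u_{i,\mu,a'}}{z_k},\qquad
z_{k+1}=z_k+\frac1{160}\,\chi_\mu(\tS)\sum_{a'}\zeta_{k,a'}u_{i,\mu,a'} .
\]
Then $\zeta_{k+1}=(\Id-G/160)\zeta_k$, so $\|\zeta_k\|_1\le\sqrt{\dm}\,(1-1/320)^k$. For $z=z_k$ we have
\[
y=\sum_{a'}h^{\ell fg}_{i,\mu,a'}\ip{u_{i,\mu,a'}}{z_k}=h-\sum_{a'}h^{\ell fg}_{i,\mu,a'}\zeta_{k,a'} .
\]
Thus \eqref{eq:read} holds with $\rho=1$ after $O(L_0+\log(2\dm))$ iterations.

To implement an iteration, let $A_{\nu,a'}\in\Omega$ be the matrix whose $j$th row is $u_{j,\nu,a'}^\top$, or zero if that vector is undefined. Its transpose also belongs to $\Omega$, because the mask is symmetric. Use one channel for each grid point $\nu$, and proceed in two steps.
\begin{enumerate}
\item Gate $z_k$ into channel $\mu$. For each $a'$, apply $A_{\nu,a'}$ to channel $\nu$, sum over $\nu$, restrict to node $i$, and subtract the result from $\delta_{aa'}e_i$. This produces the signals $\zeta_{k,a'}e_i$.
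\item In channel $\nu$, form $\sum_{a'}A_{\nu,a'}^\top(\zeta_{k,a'}e_i)=\sum_{a'}\zeta_{k,a'}u_{i,\nu,a'}$. Pass it only if $\nu=\mu$, apply the convolution $\chi_\nu(\tS)/160$, and add the sum over $\nu$ to $z_k$.
\end{enumerate}
An iteration takes $O(1)$ layers and $O(\dm+1/\epsilon)$ features.

\textbf{Calibration in case (b).} Here $G$ is a scalar. Gate the input $u_{i,\mu,1}$ into channel $\mu$ and compute $z=\chi_\mu(\tS)u_{i,\mu,1}$. By \eqref{eq:lift}, $y=T^i(hG+O(1/T))$. Apply to $z$ one more storage filter, in which every stored number equals one. Its output at node $i$ is $\rho=T^i(G+O(1/T))$. Since $G\ge1/2$, \eqref{eq:read} holds for large $T$.

\textbf{Reading one label.} We finish with the bit extraction technique of \cite{bmm,bhlm}. The function
\[
\tau(v)=3v-6\sigma(v-\tfrac13)+6\sigma(v-\tfrac23)
\]
is $3$-Lipschitz. It equals $3v$ on $[0,\frac13]$ and $3v-2$ on $[\frac23,1]$, so it deletes the leading ternary digit of $h$. Hence the iterate $\tau^{b-1}(h)$ is at most $\frac13$ if $s_b=-1$ and at least $\frac23$ if $s_b=1$. By \eqref{eq:read}, $\tau^{b-1}(y/\rho)$ is within $1/30$ of it. No division is needed, since
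\[
\rho\,\tau(y/\rho)=3y-6\sigma(y-\rho/3)+6\sigma(y-2\rho/3).
\]
Using $O(L_0)$ layers, the network computes the successive iterates and gates out $\rho\,\tau^{b-1}(y/\rho)-\rho/2$. At node $i$ this has sign $s_b$ for every $\tS\in\Ball$.

In total we used $O(L_0+\log(2\dm))$ layers and $O(F_0+\dm+1/\epsilon)$ features. These are at most $L$ and $F$ for suitable absolute constants, and any remaining layers copy the output. Finally, keep $T$ and the gate constants fixed, and replace the continuous responses by polynomials as in Appendix~\ref{app:lower}. \qed

\section{Proof of Theorem \ref{thm:regular}}\label{app:regular}

\textbf{Upper bounds.} Apart from $0$ and $1$, the eigenvalues of $S$ lie in $\frac12[1-\omega,1+\omega]$, where $\omega=(2\sqrt{d-1}+1/10)/d\le0.98$. The logarithm of the ratio of the endpoints is at most $C/\sqrt d$. Hence $N(\eta)\le C(1+1/(\eta\sqrt d))$ for all $\eta>0$. Since $\kappa\ge1$, Theorems~\ref{thm:upper} and~\ref{thm:deepupper} give all the upper bounds.

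\textbf{Resolved dimension.} Let $\cU$ be a nonzero space of signals supported on a node $i$ and its neighbors. We claim that
\begin{equation}\label{eq:rtree}
r(\cU,\eta)\ge\frac{c\,\dim\cU}{\eta\sqrt d}\qquad\text{for }\eta\le c_1/\sqrt d,
\end{equation}
where $c_1$ is an absolute constant and the girth is large in terms of $d$ and $\eta$.

Consider first the infinite $d$-regular tree, and put $\hat A=A/\sqrt{d-1}$. Write $u\in\cU$ as $u=(\alpha+\beta\hat A)e_i+v$, where $v$ is supported on the neighbors of $i$ and sums to zero. Then $\|u\|^2\asymp\alpha^2+\beta^2+\|v\|^2$. The spectral measure of $\hat A$ at $u$ has the density
\begin{equation}\label{eq:density}
\varrho_u(s)=\frac{\sqrt{4-s^2}}{2\pi}\Big[(\alpha+\beta s)^2\frac{d(d-1)}{d^2-(d-1)s^2}+\|v\|^2\Big],\qquad|s|\le2 .
\end{equation}
The first term comes from the Kesten--McKay law for $e_i$ \cite{mckay}. For the second, let $v_k$ give each vertex at distance $k$ from $i$ the value of $v$ at its ancestor, divided by $(d-1)^{(k-1)/2}$. The $v_k$ are orthogonal, have equal norms, and are orthogonal to all radial signals. They satisfy $\hat Av_1=v_2$ and $\hat Av_k=v_{k-1}+v_{k+1}$ for $k\ge2$. So $v$ has the semicircle law, and there are no cross terms.

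If $\dim\cU\ge2$, pass to the subspace $\alpha=0$, which has at least half the dimension, and use the window $[\frac12,1]$. If $\dim\cU=1$, use whichever window $\pm[\frac12,1]$ has $\alpha\beta s\ge0$. In both cases $\varrho_u\ge c\|u\|^2$ on the window. By \eqref{eq:density}, the values and the Lipschitz constant of $\varrho_u$ on $[-\frac32,\frac32]$ are at most $C\|u\|^2$, uniformly in $d$.

In the variable $s$, the half-width $\eta$ becomes $\delta=2d\eta/\sqrt{d-1}$. If a grid point $\mu$ corresponds to a point $s$ of the window, then
\[
\|P_\mu u\|^2=2\delta\varrho_u(s)+O(\delta^2)\|u\|^2,\qquad
\|R_\mu u\|^2=\int\frac{\delta^2\varrho_u(s')\,ds'}{(s'-s)^2+\delta^2}=\pi\delta\varrho_u(s)+O\big(\delta^2\log\tfrac1\delta\big)\|u\|^2 .
\]
For small $c_1$ we obtain $4\|P_\mu u\|^2-\|R_\mu u\|^2\ge c\delta\|u\|^2$. The window contains at least $c/\delta$ grid points, which proves \eqref{eq:rtree} on the tree.

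On a graph of girth $g$, the entries of $A^k$ between vertices in the closed neighborhood of a node agree with those of the tree for $k<g-2$. The corresponding matrix valued spectral measures therefore converge weakly to that of the tree as $g\to\infty$, uniformly over graphs and nodes. The limit has no atoms, so the finitely many quadratic forms $4\|P_\mu u\|^2-\|R_\mu u\|^2$ converge as well. This proves \eqref{eq:rtree}.

\textbf{Lower bounds.} Choose $g_0$ so that \eqref{eq:rtree} applies to those values $\eta=100\epsilon\sqrt q$, $1\le q\le d+1$, that are at most $c_1/\sqrt d$. If $100\epsilon\sqrt{q_i}\le c_1/\sqrt d$, then $r(\cU_i,100\epsilon\sqrt{q_i})\ge c\kappa\sqrt{q_i}$. Otherwise $q_i\ge c\kappa\sqrt{q_i}$. Theorem~\ref{thm:lower} therefore gives
\[
\Capa(\Omega)\ge c\sum_i\big(q_i+\kappa\sqrt{q_i}\big).
\]
For a mask class $q_i=d_i$, and in general $\sum_i\sqrt{q_i}\ge p/\sqrt{\dm}$. This proves (a).

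The assumption on $\epsilon$ ensures $100\epsilon\le c_1/\sqrt d$, so $r(\cU_i,100\epsilon)\ge c\kappa q_i$. We have $\sum_iq_i=p$, and at least $p/\dm$ nodes have $q_i>0$. Part (b) now follows from Theorem~\ref{thm:deeplower}. \qed

\end{document}
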